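# Interpretive Efficiency: Sharp Limits on What Fisher Information Certifies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficiency of a representation can be scored by the fraction of Fisher information it retains or by the fraction of mutual information. We determine how much the first score guarantees about the second in the $d$-dimensional Gaussian location model. Suppose a channel keeps a fraction $\eta$ of the Fisher information in every direction and at every parameter. For a Gaussian label, we find the least mutual information it can carry, up to absolute constants, for every dimension, every signal strength and every $\eta\ge 1/2$. In two regimes we find exact asymptotics. As $d\to\infty$ at fixed signal strength, the data carry order $d$ nats, while the guaranteed amount is $(1+o(1))\sqrt{d/2}\,\big(a\Phi(a)+\Phi'(a)\big)$, where $\Phi$ is the normal distribution function and $\Phi(a)=\eta$. As $\eta\to1$ with $d$ fixed and a strong signal, the guaranteed amount is $\frac d2\log\log\frac1{1-\eta}$ plus a constant determined by the optimal sphere-packing density of $\mathbb R^d$. The lower bounds hold for arbitrary randomized channels, and periodic channels attain them.

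## 1 Introduction

We ask how much a representation must reveal about a label if it is known to preserve Fisher information. Katende [1] defines the interpretive efficiency of a channel $\varphi:X\mapsto Z$ as a normalized score and relates it to two information measures. Theorem 1 of [1] bounds the efficiency by an affine function of $I(Z;Y)/I(X;Y)$, assuming that suitable calibration constants exist. Theorem 2 of [1] identifies it locally with a fraction of Fisher information, and Example 1 computes this fraction for a noisy Gaussian sample mean. Two questions remain: how far does the local description extend, and how good can the calibration constants be for the Fisher score?

Preserving Fisher information is known to be weaker than sufficiency [2, 3]. Yamaguchi and Nozawa [4] call a statistic almost sufficient when it retains a fixed fraction of the Fisher metric, which is the hypothesis studied here. Practitioners know that Fisher-optimal summaries can create spurious posterior modes [5]. Fisher information approximates mutual information in small-noise limits [6], but the approximation need not be a lower bound [7]. Efroimovich's inequality bounds $I(Z;Y)$ from above [8]. The inequality of Barnes and Özgür [9] concerns the information that $Z$ carries about the data given the parameter. We know of no earlier determination of the least value of $I(Z;Y)$ compatible with a given Fisher efficiency.

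Several of our tools come from coding theory. The extremal channels are modulo-lattice channels [10, 11]. Their decoding probability follows the normal approximation of Ingber, Zamir and Feder [12], whose converse concerns the error probability of point constellations. We need a converse for squared error and for arbitrary channels. Dytso et al. [13] used a change of measure to limit how abruptly the minimum mean squared error can vary with the noise level. To obtain the exact limiting profile, we combine that idea with the principle that weak side information forces overlaps to concentrate [14, 15]. Packing density has also been linked to Fisher information within the class of lattice-based neural codes [16].

The paper has three main results. First, we determine the worst-case mutual information up to absolute constants, which gives the optimal order of the calibration constant. Second, we find its exact high-dimensional limit, including the transition at which the local description fails. Third, we show that its expansion near perfect Fisher efficiency is governed by sphere packing.

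### 1.1 Setup and Definitions

Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line. We write $\gamma_s$ for the density of $\mathcal N(0,s\,\mathrm{Id})$ on $\mathbb R^d$, $B_R$ for the closed centered ball of radius $R$, and $|B_R|$ for its volume. The task is
$$
Y\sim\mathcal N(0,t\,\mathrm{Id}),\qquad X=Y+W,\qquad W\sim\mathcal N(0,\mathrm{Id})\ \text{independent of }Y.
$$
A *channel* $\varphi$ is any Markov kernel from $\mathbb R^d$ to a standard Borel space, and $Z$ is its output on input $X$. Its *information efficiency* is
$$
E(\varphi;t)=\frac{I(Z;Y)}{I(X;Y)},\qquad I(X;Y)=\frac d2\log(1+t).
$$

This covers channels acting on $N$ independent samples from $\mathcal N(Y,\sigma^2\mathrm{Id})$ with $Y\sim\mathcal N(0,\omega^2\mathrm{Id})$. The residuals are independent of the label and the sample mean, so they act as internal randomness of the channel. Rescaling the mean gives the model above with $t=N\omega^2/\sigma^2$.

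When $X\sim\mathcal N(\theta,\mathrm{Id})$, the score of $Z$ is $\mathbb E_\theta[X-\theta\mid Z]$; see [3]. The Fisher information matrix of $Z$ is therefore
$$
\mathcal I_\varphi(\theta)=\mathrm{Id}-\mathbb E_\theta\operatorname{Cov}_\theta(X\mid Z),\tag{1.1}
$$
while that of $X$ is $\mathrm{Id}$.

**Definition 1 (Fisher efficiency and certified information).** The *Fisher efficiency* of $\varphi$ is $F(\varphi)=\inf_\theta\lambda_{\min}(\mathcal I_\varphi(\theta))$. For $\eta\in(0,1)$, set
$$
M_d(\eta,t)=\inf_{F(\varphi)\ge\eta}I(Z;Y),\qquad
M_d^*(\eta)=\inf_{F(\varphi)\ge\eta}\ \sup_{P_Y}I(Z;Y),
$$
where the supremum is over all label distributions on $\mathbb R^d$. The *certified efficiency* is $\underline E_d(\eta,t)=M_d(\eta,t)/I(X;Y)$.

Clearly $M_d(\eta,t)\le M_d^*(\eta)$. Throughout, we write
$$
\delta=1-\eta,\qquad L=\log(1/\delta).
$$
Our lower bounds use only $\operatorname{tr}\mathcal I_\varphi(\theta)\ge\eta d$. The theorems therefore also hold when the smallest eigenvalue is replaced by the average eigenvalue.

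## 2 Theoretical Framework and Main Results

We begin with properties shared by all channels and with the lattice construction. We then compare the two efficiencies and derive their asymptotics. Short sketches indicate the main ideas, and the appendices contain complete proofs.

### 2.1 Basic Properties

Fix a channel and feed it $X\sim\mathcal N(\theta,s\,\mathrm{Id})$. Define its reconstruction risk, and the average of this risk over a Gaussian center, by
$$
r(s,\theta)=\frac1d\,\mathbb E\big|X-\mathbb E[X\mid Z]\big|^2\in[0,s],\qquad
\bar r(s,\tau)=\mathbb E\,r(s,\sqrt\tau\,W).
$$
By (1.1), $r(1,\theta)=1-\operatorname{tr}\mathcal I_\varphi(\theta)/d$. Thus $F(\varphi)\ge\eta$ implies $r(1,\theta)\le\delta$ for all $\theta$.

**Proposition 1 (Integral formula and continuity).** Every channel satisfies
$$
I(Z;Y)=\frac d2\int_1^{1+t}\frac{s-\bar r(s,1+t-s)}{s^2}\,\mathrm ds.\tag{2.1}
$$
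For $s,s'\in[1/2,2]$ and all $\theta,\theta'$,
$$
|r(s,\theta)-r(s',\theta')|\le C\big(\sqrt d\,|s-s'|+|\theta-\theta'|\big).\tag{2.2}
$$

Fisher efficiency controls the integrand of (2.1) at $s=1$. The problem is to determine how quickly that integrand can fall as $s$ increases.

**Proposition 2 (Local guarantee).** For every channel and every $t>0$,
$$
E(\varphi;t)\ge\frac{\operatorname{tr}\mathcal I_\varphi(0)}d-Ct\sqrt d.
$$

**Proposition 3 (No direction carries much error).** Let $\Theta\sim\mathcal N(0,\tau\,\mathrm{Id})$ with $\tau>0$ be independent of $W$. Let $X=\Theta+W$ and $m=\mathbb E[W\mid\Theta,Z]$. For every unit vector $h$ that is a measurable function of $(\Theta,Z)$,
$$
\frac1d\,\mathbb E\langle W-m,h\rangle^2\le C\big(d^{-1/4}+(d\tau)^{-1/4}\big).
$$

*Sketch.* A very noisy second observation of $W$ would remove a large error in any single direction. By (2.2), such an observation can barely change the total risk.

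For $V>0$, put $H(s)=\mathbb E\log_+\!\big(V\gamma_s(\sqrt s\,W)\big)$, where $\log_+=\max(\log,0)$.

**Proposition 4 (Lattice channels).** For all $R,V>0$ there is a lattice $\Lambda\subset\mathbb R^d$ of covolume $V$ with the following properties.

(a) $\Pr\big(W+\lambda\in B_R\text{ for some }\lambda\in\Lambda\setminus\{0\}\big)\le3|B_R|/V$.

(b) The ball $B_{2R}$ contains at most $3|B_{2R}|/V$ nonzero points of $\Lambda$.

(c) The channel $Z=X\bmod\Lambda$ satisfies $I(Z;Y)\le H(1)+2$ for every label distribution. For $Y\sim\mathcal N(0,t\,\mathrm{Id})$, it satisfies $I(Z;Y)\le H(1)-H(1+t)+3$.

### 2.2 Relationship Between the Two Efficiencies

**Theorem 1 (Certified information at every scale).** For all $d\ge1$, $t>0$ and $\eta\in[1/2,1)$,
$$
c\,d\log\Big(1+\min\big\{t,\sqrt{L/d}\big\}\Big)\le M_d(\eta,t)\le C\,d\log\Big(1+\min\big\{t,\sqrt{L/d}\big\}\Big).
$$
Moreover, $M_d^*(\eta)$ lies between two absolute multiples of $d\log(1+\sqrt{L/d})$. Deterministic channels achieve the upper bounds.

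*Sketch.* An estimator with risk $e^{-L}$ at noise variance $1$ remains useful until the variance has increased by order $\sqrt{L/d}$. This gives the lower bound through (2.1). A lattice just sparse enough to be decoded at variance $1$ gives the upper bound.

Theorem 1 settles the order of the upper calibration constant in [1, Theorem 1] for the score $F$.

**Corollary 1 (Optimal calibration).** Fix $\varepsilon\in[1/2,1)$. The least $b$ such that
$$
F(\varphi)\le b\,\frac{I(Z;Y)}{I(X;Y)}+\varepsilon\qquad\text{for all channels }\varphi
$$
is of order $1+\sqrt d\,\log(1+t)$, with constants depending only on $\varepsilon$.

For $N$ samples and fixed $\omega/\sigma$, the constant must therefore grow like $\sqrt d\log N$. A smaller residual $\varepsilon$ can only increase it.

### 2.3 Asymptotics in $d$ and $N$

Let $\Phi$ be the standard normal distribution function, and set
$$
\Psi(x)=\int_{-\infty}^x\Phi(y)\,\mathrm dy=x\Phi(x)+\Phi'(x).
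$$

**Theorem 2 (Exact high-dimensional limit).** Fix $\eta\in(0,1)$ and put $a=\Phi^{-1}(\eta)$. Let $d\to\infty$ with $t_d\sqrt{d/2}\to u\in(0,\infty]$. Then
$$
\frac{M_d(\eta,t_d)}{\sqrt{d/2}}\longrightarrow\int_0^u\Phi(a-v)\,\mathrm dv,
\qquad
\frac{M_d^*(\eta)}{\sqrt{d/2}}\longrightarrow\Psi(a).
$$
A single sequence of deterministic lattice channels attains all these limits. In particular,
$$
\underline E_d(\eta,t_d)\to\frac1u\int_0^u\Phi(a-v)\,\mathrm dv\quad(u<\infty),
\qquad
\underline E_d(\eta,t)\sim\frac{\sqrt2\,\Psi(a)}{\sqrt d\,\log(1+t)}\quad(t\text{ fixed}).
$$

*Sketch.* By Proposition 3, the normalized squared error of the posterior mean exceeds $1$ only negligibly. One minus this error can then be treated as a randomized test with mean at least $\eta$. The Neyman–Pearson lemma shows that, as the noise grows, its mean falls no faster than the probability of a ball. Lattice decoding succeeds essentially on a ball, so it attains this bound.

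If $t_d\sqrt d\to0$, then $\underline E_d(\eta,t_d)\to\eta$. The lower bound is Proposition 2, and the upper bound comes from erasing $X$ with probability $1-\eta$. Thus the Fisher guarantee starts to fail precisely when the typical label norm $\sqrt{td}$ reaches order $d^{1/4}$.

Let $\Delta_d$ be the supremum of the densities of periodic packings of $\mathbb R^d$ by congruent balls. It equals the optimal density over all such packings, periodic or not [17, Appendix A].

**Theorem 3 (Sphere packing at high Fisher efficiency).** Fix $d$. Let $\eta\to1$, and let $t$ vary so that $t/L\to\infty$. Then both $M_d(\eta,t)$ and $M_d^*(\eta)$ equal
$$
\frac d2\log\frac Le-\log\Gamma\Big(1+\frac d2\Big)-\log\Delta_d+o(1).\tag{2.3}
$$

*Sketch.* Given $Z$, consider the inputs that are reliably reconstructed once $Y$ is also revealed. Any two of them nearly coincide or lie at least $(1-o(1))\sqrt{8L}$ apart. Their density is therefore limited by $\Delta_d$. Conversely, every periodic packing defines a channel.

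**Corollary 2 (Growing sample size).** Fix $d,\omega,\sigma$ and let $t_N=N\omega^2/\sigma^2$. Suppose $\delta_N\to0$ and $\log\log(1/\delta_N)/\log N\to\alpha\in[0,\infty]$. Then
$$
\underline E_d(1-\delta_N,t_N)\longrightarrow\min\{\alpha,1\}.
$$

For example, Fisher efficiency $1-N^{-100}$ certifies a vanishing fraction of the mutual information. Fisher efficiency $1-e^{-\sqrt N}$ certifies exactly one half in the limit.

**Remark 1 (Other labels).** The lower bounds apply whenever $Y$ is the sum of an arbitrary $Y_0$ and an independent $\mathcal N(0,t\,\mathrm{Id})$ vector. Indeed, $I(Z;Y)\ge I(Z;Y\mid Y_0)\ge M_d(\eta,t)$, because translating a channel preserves $F$. Some assumption on the label is necessary, since $X\bmod\Lambda$ is independent of any label supported on $\Lambda$.

## 3 Minimal Synthetic Examples

Three examples show the best case, the need for a hypothesis beyond one parameter, and the worst case.

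**Example 1 (Noisy embedding).** As in [1, Example 1], add independent Gaussian noise of variance $1/\eta-1$ to $X$. Then $\mathcal I_\varphi\equiv\eta\,\mathrm{Id}$ and $I(Z;Y)=\frac d2\log(1+\eta t)$. By Efroimovich's inequality [8], this is the largest mutual information compatible with that Fisher matrix.

**Example 2 (Efficiency at one parameter).** Let $Z=X\mathbf 1\{|X|^2\le d+b\sqrt{2d}\}$ with $b>0$ fixed. Symmetry and the central limit theorem give $\mathcal I_\varphi(0)=(\Phi(b)+o(1))\,\mathrm{Id}$. For fixed $t$, the probability $q=\Pr(Z\ne0)$ is exponentially small in $d$. The relative entropy of the posterior of $Y$ from its prior is $O(d)$ when $Z\ne0$, and at most $-\log(1-q)$ when $Z=0$. Hence $I(Z;Y)\to0$. At fixed signal strength, a given Fisher efficiency below one at the single parameter $0$ certifies nothing as $d\to\infty$.

**Example 3 (Fourier features).** If $b_1,\dots,b_d$ is a basis of the lattice dual to $\Lambda$, then $X\bmod\Lambda$ is equivalent to the $2d$ smooth features
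$$
\cos2\pi\langle b_i,X\rangle,\qquad\sin2\pi\langle b_i,X\rangle.
$$
By Theorem 2, for large $d$ such features can retain $99\%$ of the Fisher information in every direction and at every parameter while carrying at most $1.65\sqrt d$ nats about any label. In dimension one, wrapping $X$ around a circle of length $(1+o(1))\sqrt{8L}$ attains (2.3), which then reads $\frac12\log\frac{4L}{\pi e}+o(1)$.

## 4 Discussion

Fisher information measures how well $Z$ separates a parameter from its immediate neighbors. A periodic channel can do this almost perfectly while identifying parameters that differ by a period. The lower bounds show that, in the regimes considered, no other channel loses asymptotically more. Since the lattice channels are smooth and deterministic, restricting to smooth feature maps would not improve Theorems 1 or 2.

The results concern the Gaussian location model, which is the local limit of the regular families in [1, Theorem 2]. We make no claim about the constants for other families. When $L$ is proportional to $d$, we determine the certified information only up to a constant factor.

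## 5 Conclusion

A fixed Fisher efficiency below one certifies order $\sqrt d$ nats, even when the data contain far more. The local description of interpretive efficiency gives a valid lower bound for labels of norm $o(d^{1/4})$, and Theorem 2 describes its failure beyond that scale. In fixed dimension, the certified information grows only doubly logarithmically in the inverse Fisher loss, with an additive constant set by optimal sphere packing.

## References

[1] R. Katende. Interpretive Efficiency: Information-Geometric Foundations of Data Usefulness. arXiv:2512.06341, 2025.

[2] A. Kagan and L. A. Shepp. A sufficiency paradox: an insufficient statistic preserving the Fisher information. *Amer. Statist.* 59, 2005.

[3] D. Pollard. A note on insufficiency and the preservation of Fisher information. arXiv:1107.3797, 2011.

[4] K. Yamaguchi and H. Nozawa. On statistics which are almost sufficient from the viewpoint of the Fisher metrics. arXiv:2305.04199, 2023.

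[5] J. Alsing and B. Wandelt. Generalized massive optimal data compression. arXiv:1712.00012, 2017.

[6] N. Brunel and J.-P. Nadal. Mutual information, Fisher information, and population coding. *Neural Comput.* 10, 1998.

[7] X.-X. Wei and A. A. Stocker. Mutual information, Fisher information, and efficient coding. *Neural Comput.* 28, 2016.

[8] E. Aras, K.-Y. Lee, A. Pananjady and T. A. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*, 2019.

[9] L. P. Barnes and A. Özgür. Fisher information and mutual information constraints. *ISIT*, 2021.

[10] G. Poltyrev. On coding without restrictions for the AWGN channel. *IEEE Trans. Inf. Theory* 40, 1994.

[11] G. D. Forney, M. D. Trott and S.-Y. Chung. Sphere-bound-achieving coset codes and multilevel coset codes. *IEEE Trans. Inf. Theory* 46, 2000.

[12] A. Ingber, R. Zamir and M. Feder. Finite-dimensional infinite constellations. *IEEE Trans. Inf. Theory* 59, 2013.

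[13] A. Dytso, R. Bustin, D. Tuninetti, N. Devroye, H. V. Poor and S. Shamai. On the minimum mean $p$th error in Gaussian noise channels and its applications. *IEEE Trans. Inf. Theory* 64, 2018.

[14] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19, 2008.

[15] J. Barbier. Overlap matrix concentration in optimal Bayesian inference. *Inf. Inference* 10, 2021.

[16] A. Mathis, M. B. Stemmler and A. V. M. Herz. Probable nature of higher-dimensional symmetries underlying mammalian grid-cell activity patterns. *eLife* 4, 2015.

[17] H. Cohn and N. Elkies. New upper bounds on sphere packings I. *Ann. of Math.* 157, 2003.

[18] D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51, 2005.

[19] C. L. Siegel. A mean value theorem in geometry of numbers. *Ann. of Math.* 46, 1945.

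## Appendix A. Proofs of Section 2.1

We use two published results.

**The I–MMSE identity [18].** Let $X$ have finite second moment, and let $U_\lambda=\sqrt\lambda X+W'$ with $W'$ an independent standard Gaussian vector. Then
$$
I(X;U_{\lambda_1})=\frac12\int_0^{\lambda_1}\mathbb E\big|X-\mathbb E[X\mid U_\lambda]\big|^2\,\mathrm d\lambda.
$$

**Siegel's mean value theorem [19].** For $d\ge2$ and $V>0$, there is a probability measure on lattices of covolume $V$ under which
$$
\mathbb E\sum_{\lambda\in\Lambda\setminus\{0\}}f(\lambda)=\frac1V\int f
$$
for every nonnegative integrable Borel function $f$.

**Proof of Proposition 1.** Put $T=1+t$, so that $X\sim\mathcal N(0,T\,\mathrm{Id})$, and take $W'$ independent of $(X,Z)$. Given $U_\lambda$, the law of $X$ is $\mathcal N(\Theta,s\,\mathrm{Id})$, where
$$
\frac1s=\frac1T+\lambda,\qquad\Theta=s\sqrt\lambda\,U_\lambda\sim\mathcal N(0,(T-s)\,\mathrm{Id}).
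$$
The minimum mean squared error for $X$ is therefore $sd$ given $U_\lambda$, and $\bar r(s,T-s)\,d$ given $(U_\lambda,Z)$.

At $\lambda_1=1-1/T$ we have $s=1$, and $(\Theta,X,Z)$ has the law of $(Y,X,Z)$. Since $Z$ and $U_{\lambda_1}$ are independent given $X$,
$$
I(Z;Y)=I(X;U_{\lambda_1})-I(X;U_{\lambda_1}\mid Z).
$$
Apply the I–MMSE identity to the law of $X$ and to its conditional laws given $Z$. The substitution $\mathrm d\lambda=-\mathrm ds/s^2$ gives (2.1).

For (2.2), let $P=\mathcal N(\theta,s\,\mathrm{Id})$ and $P'=\mathcal N(\theta',s'\mathrm{Id})$. Put $\ell=|X-\mathbb E_P[X\mid Z]|^2/d$. Conditional expectation is a contraction on $L^4$, so
$$
\|\ell\|_{L^2(P)}\le4s\,\big\||W|^2/d\big\|_2\le4\sqrt3\,s.
$$
The likelihood ratio of the two laws of $(X,Z)$ is that of $X$. Using the estimator $\mathbb E_P[X\mid Z]$ under $P'$ and applying Cauchy–Schwarz gives
$$
r(s',\theta')\le\mathbb E_{P'}\ell\le r(s,\theta)+4\sqrt3\,s\sqrt{\chi^2(P'\|P)}.
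$$
If $s'=s$, then $1+\chi^2=\exp(|\theta-\theta'|^2/s)$. If $\theta'=\theta$ and $s'<2s$, then
$$
1+\chi^2=\big(1-(s'/s-1)^2\big)^{-d/2}.\tag{A.1}
$$
These formulas, with the roles of $P$ and $P'$ also exchanged, prove (2.2) for sufficiently small changes in either argument. Subdividing a larger change into small steps proves it in general. ∎

**Proof of Proposition 2.** We may assume $t\le1$, since otherwise the bound is trivial for $C\ge1$. Side information cannot increase the minimum mean squared error. For $1\le s\le1+t$, (2.2) therefore gives
$$
\bar r(s,1+t-s)\le r(1+t,0)\le r(1,0)+Ct\sqrt d.
$$
Insert this in (2.1) and use $(s-\bar r)/s^2\ge(1-\bar r)/s$. ∎

**Proof of Proposition 3.** Fix $w\in(0,1/2]$. Write $W=A+A'$, where $A$ and $A'$ are independent centered Gaussian vectors with covariances $w\,\mathrm{Id}$ and $(1-w)\,\mathrm{Id}$. The vector $\zeta=A/w-W$ has covariance $(1/w-1)\,\mathrm{Id}$ and is independent of $(\Theta,W,Z)$.

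Consider the estimator $\widehat W=m+\langle A/w-m,h\rangle h$. Orthogonally to $h$, its error agrees with $W-m$. Along $h$, its error is $-\langle\zeta,h\rangle$. Hence
$$
\mathbb E|W-\widehat W|^2\le d\,\bar r(1,\tau)-\mathbb E\langle W-m,h\rangle^2+\frac1w.
$$
This estimator is a function of $(\Theta,A,Z)$. Given $(\Theta,A)$, the input $X$ has law $\mathcal N(\Theta+A,(1-w)\,\mathrm{Id})$. The left side is therefore at least $d\,\bar r(1-w,\tau+w)$.

Since $\sqrt{\tau+w}-\sqrt\tau\le w/\sqrt\tau$ and $\mathbb E|W|\le\sqrt d$, (2.2) gives
$$
\bar r(1,\tau)-\bar r(1-w,\tau+w)\le Cw\sqrt d\,(1+\tau^{-1/2}).
$$
Consequently,
$$
\mathbb E\langle W-m,h\rangle^2\le\frac1w+Cw\,d^{3/2}(1+\tau^{-1/2}).
$$
Take $w=\frac12d^{-3/4}(1+\tau^{-1/2})^{-1/2}$. ∎

**Proof of Proposition 4.** The function
$$
f=\frac{\gamma_1*\mathbf 1_{B_R}}{|B_R|}+\frac{\mathbf 1_{B_{2R}}}{|B_{2R}|}+\gamma_2
$$
has integral $3$. For $d\ge2$, Siegel's theorem gives a lattice of covolume $V$ with $\sum_{\lambda\ne0}f(\lambda)\le3/V$. For $d=1$, the lattice $V\mathbb Z$ has this property because $f$ is even and nonincreasing on $[0,\infty)$. The first term of $f$ gives (a) by a union bound, and the second gives (b).

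Let $D(s)$ be the relative entropy of $\sqrt sW\bmod\Lambda$ from the uniform law on $\mathbb R^d/\Lambda$. Thus
$$
D(s)=\mathbb E\log\Big(V\sum_{\lambda\in\Lambda}\gamma_s(\sqrt sW+\lambda)\Big).
$$
We have $\log(x+y)\le\log_+x+\log(1+y)$ for $x,y>0$, and $\mathbb E\gamma_1(W+\lambda)=\gamma_2(\lambda)$. Jensen's inequality gives
$$
D(1)\le H(1)+\log\Big(1+V\sum_{\lambda\ne0}\gamma_2(\lambda)\Big)\le H(1)+\log4.
$$
The negative part of the logarithm in $D(s)$ has expectation at most $1/e$, because $-x\log x\le1/e$. Keeping only $\lambda=0$ in the positive part gives $D(s)\ge H(s)-1/e$.

For any label, the conditional laws of $Z$ given $Y$ are translates of the law of $W\bmod\Lambda$. Therefore
$$
I(Z;Y)=D(1)-D_{\mathrm{KL}}(P_Z\|\mathrm{uniform}).\tag{A.2}
$$
The last term is nonnegative, and it equals $D(1+t)$ for the Gaussian label. This proves (c). ∎

We record a formula for evaluating $H$. By Stirling's bounds, $|B_R|=\kappa_d(2\pi eR^2/d)^{d/2}$ with $c/\sqrt d\le\kappa_d\le1$. Hence
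$$
\log\big(V\gamma_s(\sqrt sW)\big)=\log\frac{\kappa_dV}{|B_R|}+\frac d2\log\frac{R^2}{sd}+\frac{d-|W|^2}2.\tag{A.3}
$$

## Appendix B. Proofs of Section 2.2

**Lemma 1 (Decoding gives Fisher efficiency).** Suppose that for every $\theta$, when $X=\theta+W$, some function of $Z$ equals $W$ with probability at least $1-p$. The function may depend on $\theta$. Then for every $k>1$,
$$
1-F(\varphi)\le2\|G^2\|_k\,(2p)^{1-1/k},\qquad G\sim\mathcal N(0,1).
$$
In particular, $1-F(\varphi)\le2\sqrt{6p}$.

*Proof.* Let $\widetilde W$ be a conditionally independent copy of $W$ given $Z$. Then $\Pr(W\ne\widetilde W)\le2p$. For a unit vector $h$, (1.1) gives
$$
1-h^\top\mathcal I_\varphi(\theta)h=\tfrac12\,\mathbb E\langle W-\widetilde W,h\rangle^2\le2\,\mathbb E\big[\langle W,h\rangle^2\mathbf 1\{W\ne\widetilde W\}\big].
$$
Apply Hölder's inequality. ∎

**Proof of Theorem 1.**

*Lower bound for $L\ge1600$.* Let $F(\varphi)\ge\eta$. Fix $\theta$ and $1\le s\le1+\sqrt{L/d}$, and set $R^2=s(d+40\sqrt d)$. Let $m(Z)$ be the posterior mean of $X-\theta$ at variance $1$, and let $\widetilde m(Z)$ be its nearest point in $B_R$. We use $\widetilde m$ as an estimator at variance $s$.

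If $|X-\theta|\le R$, replacing $m$ by $\widetilde m$ does not increase the error. On $B_R$,
$$
\log\frac{\gamma_s}{\gamma_1}\le\frac d2(s-1-\log s)+20\sqrt d\,(s-1)\le\frac L4+20\sqrt L\le\frac{3L}4.
$$
This event therefore contributes at most $e^{3L/4}\delta\le1/4$ to the normalized risk.

If $|X-\theta|>R$, the error is at most $2|X-\theta|$. By Chebyshev's inequality this event has probability at most $1/800$. By Cauchy–Schwarz it contributes at most $4s\sqrt{3/800}\le s/4$.

Thus $r(s,\theta)\le s/2$. The integrand of (2.1) is nonnegative, so
$$
I(Z;Y)\ge\frac d4\log\Big(1+\min\big\{t,\sqrt{L/d}\big\}\Big).
$$

*Lower bound for $L<1600$.* Since $r(1,\theta)\le1/2$, (2.2) gives $r(s,\theta)\le3/4$ for $1\le s\le1+c/\sqrt d$, where $c\le1$. Hence
$$
I(Z;Y)\ge\frac d8\log\big(1+\min\{t,c/\sqrt d\}\big).
$$
Here $c/\sqrt d\ge(c/40)\sqrt{L/d}$, and concavity of the logarithm gives the required bound. Taking $t$ large in either case gives the lower bound on $M_d^*$.

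*Upper bound.* Apply Proposition 4 with
$$
p=\frac{\delta^2}{24},\qquad R=\sqrt d+\sqrt{2\log(2/p)},\qquad V=|B_R|\min\{6/p,\ 4\cdot2^d\}.
$$
Gaussian concentration gives $\Pr(|W|>R)\le p/2$. Given $\theta$, the output $X\bmod\Lambda$ determines the coset $W+\Lambda$. Estimate $W$ by the point of this coset in $B_R$ when there is exactly one.

If $V=6|B_R|/p$, part (a) bounds the probability of a competing point by $p/2$. Otherwise, part (b) shows that $B_{2R}$ contains no nonzero lattice point, so each coset has at most one point in $B_R$. In both cases the error probability is at most $p$, and Lemma 1 gives $F(\varphi)\ge\eta$.

By part (c) and (A.3), every label satisfies
$$
\begin{aligned}
I(Z;Y)&\le\log\frac V{|B_R|}+d\log\frac R{\sqrt d}+\sqrt{d/2}+2\\
&\le C\min\{L,d\}+d\log\big(1+C\sqrt{L/d}\big)+C\sqrt d.
\end{aligned}
$$
We have $L\ge\log2$ and $d\log(1+\sqrt{L/d})\ge(\log2)\min\{\sqrt{Ld},d\}$. Each term is therefore at most $Cd\log(1+\sqrt{L/d})$. This bounds $M_d^*$ and hence $M_d$. The identity channel gives the remaining bound $M_d\le\frac d2\log(1+t)$. ∎

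**Proof of Corollary 1.** The choice $b=1/\underline E_d(\varepsilon,t)$ works. The inequality is trivial if $F(\varphi)<\varepsilon$, and otherwise $bE(\varphi;t)\ge1$. Conversely, with $\eta=(1+\varepsilon)/2$, every admissible $b$ satisfies $b\,\underline E_d(\eta,t)\ge\eta-\varepsilon$.

For fixed $\eta\in[1/2,1)$, Theorem 1 shows that $1/\underline E_d(\eta,t)$ has the order of
$$
\frac{\log(1+t)}{\log(1+\min\{t,d^{-1/2}\})}.
$$
This is of order $1+\sqrt d\log(1+t)$. ∎

## Appendix C. Proofs of Section 2.3

Write $G_d=(|W|^2-d)/\sqrt{2d}$. These variables have variance one and converge in law to a standard normal variable.

**Lemma 2 (Sharp transfer of risk).** Fix $\eta=\Phi(a)$ and $v>0$. Suppose $F(\varphi_d)\ge\eta$ and $d\tau_d\to\infty$, and put $s_d=1+v\sqrt{2/d}$. Then the risks of $\varphi_d$ satisfy
$$
\limsup_{d\to\infty}\bar r(s_d,\tau_d)\le1-\Phi(a-v).
$$

*Proof.* Work in the setting of Proposition 3 with $\tau=\tau_d$, and put $\ell=|W-m|^2/d$. Then $\mathbb E\ell\le1-\eta$.

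Take $h=m/|m|$, with a fixed unit vector used when $m=0$. Completing the square gives
$$
|W-m|^2=|W|^2-|m|^2-2|m|\langle W-m,h\rangle\le|W|^2+\langle W-m,h\rangle^2.
$$
By Proposition 3, $(\ell-1)_+\to0$ in $L^1$. Also $\|\ell\|_4\le4\big\||W|^2/d\big\|_4\le C$, so the convergence holds in $L^2$.

Set $g=(1-\ell)_+$. Then $0\le g\le1$, $\mathbb Eg\ge\eta$, and $\ell=1-g+(\ell-1)_+$.

Let $Q=\gamma_{s_d}(W)/\gamma_1(W)$. Reweighting by $Q$ changes the noise variance to $s_d$ and leaves the channel and the law of $\Theta$ unchanged. By (A.1), $\mathbb EQ^2\to e^{v^2}$. Using $m$ as an estimator under the new law gives
$$
\bar r(s_d,\tau_d)\le\mathbb E[Q\ell]=1-\mathbb E[Qg]+o(1).\tag{C.1}
$$

Choose $R$ with $\Pr(|W|\le R)=\eta$, so that $R^2=d+(a+o(1))\sqrt{2d}$. The ratio $Q$ increases with $|W|$. If $Q_0$ is its value at radius $R$, then pointwise
$$
(Q-Q_0)\big(g-\mathbf 1\{|W|\le R\}\big)\ge0.
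$$
Taking expectations and using $\mathbb Eg\ge\eta$ gives
$$
\mathbb E[Qg]\ge\mathbb E\big[Q\,\mathbf 1\{|W|\le R\}\big]=\Pr(s_d|W|^2\le R^2)\longrightarrow\Phi(a-v).
$$
Together with (C.1), this proves the lemma. ∎

**Proof of Theorem 2.**

*Lower bound.* Take any channels with $F(\varphi_d)\ge\eta$, and put $u_d=t_d\sqrt{d/2}$. Substituting $s=1+v\sqrt{2/d}$ in (2.1) gives
$$
\frac{I(Z;Y)}{\sqrt{d/2}}=\int_0^{u_d}\frac{s-\bar r\big(s,(u_d-v)\sqrt{2/d}\big)}{s^2}\,\mathrm dv.
$$
For fixed $v\in(0,u)$, the variance $\tau_d=(u_d-v)\sqrt{2/d}$ satisfies $d\tau_d\to\infty$. By Lemma 2, the nonnegative integrand has lower limit at least $\Phi(a-v)$. Fatou's lemma proves the lower bound for $M_d$. The case $u=\infty$ gives the lower bound for $M_d^*$.

*Fisher efficiency of the lattice.* Fix $b>a$. For large $d$, apply Proposition 4 with
$$
R^2=d+b\sqrt{2d},\qquad V=d\,|B_R|.
$$
Fix $\theta$ and a unit vector $h$, and put $\xi=\langle W,h\rangle$. Let $\widehat W$ be the point of $W+\Lambda$ in $B_R$ if there is exactly one, and zero otherwise. For $A\ge1$, write $[x]_A$ for $x$ clipped to $[-A,A]$, and set $g=[\langle\widehat W,h\rangle]_A$. For the fixed $\theta$, this is a function of $Z$, so
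$$
h^\top\mathcal I_\varphi(\theta)h=\mathbb E\big(\mathbb E[\xi\mid Z]\big)^2\ge\mathbb E(2\xi g-g^2).
$$

By part (a), $g=[\xi]_A\mathbf 1\{G_d\le b\}$ outside an event of probability at most $3/d$. Making this replacement changes the last expectation by $O(A^2d^{-1/2})$, uniformly in $h$ and $\theta$. The law of $(\xi,G_d)$ depends on neither $h$ nor $\theta$, and it converges to that of two independent standard normal variables. Hence
$$
\liminf_{d\to\infty}F(\varphi)\ge\Phi(b)\,\mathbb E\big(2\xi[\xi]_A-[\xi]_A^2\big).
$$
The right side tends to $\Phi(b)>\eta$ as $A\to\infty$. Thus $F(\varphi)\ge\eta$ for all large $d$.

*Mutual information of the lattice.* If $v_d\to v\in[0,\infty)$, then (A.3) gives
$$
\frac{H\big(1+v_d\sqrt{2/d}\big)}{\sqrt{d/2}}=\mathbb E(b-v-G_d)_++o(1)\longrightarrow\Psi(b-v).
$$
By part (c), every label has $I(Z;Y)\le\sqrt{d/2}\,(\Psi(b)+o(1))$, with an error term independent of the label. For the Gaussian label with $u<\infty$, part (c) gives
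$$
I(Z;Y)\le\sqrt{d/2}\,\big(\Psi(b)-\Psi(b-u)+o(1)\big).
$$
Finally, let $b=b_d$ decrease to $a$ slowly enough that $F(\varphi)\ge\eta$ still holds for all large $d$. The last two bounds then hold with $a$ in place of $b$, and they match the lower bounds. The lattices do not depend on $t_d$. Dividing by $\frac d2\log(1+t_d)$ gives the statements about $\underline E_d$. ∎

**Lemma 3 (Gaussian sums over packings).** Fix $d$ and put $V_\rho=|B_\rho|/\Delta_d$. As $T/\rho^2\to\infty$,
$$
\sum_{x\in\mathcal C}\gamma_T(x)\le\frac{1+o(1)}{V_\rho},
$$
uniformly over sets $\mathcal C$ whose points are at mutual distance at least $2\rho$.

*Proof.* A cube of side $l$ contains at most $(l+2\rho)^d/V_\rho$ points of $\mathcal C$, because repeating these points with period $l+2\rho$ gives a periodic packing. Tile $\mathbb R^d$ by cubes $K$ of side $l=(\rho\sqrt T)^{1/2}$. Then
$$
\sum_{x\in\mathcal C}\gamma_T(x)\le\frac{(1+2\rho/l)^d}{V_\rho}\sum_Kl^d\sup_K\gamma_T.
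$$
Here $\rho/l\to0$. After rescaling, the last sum is an upper Riemann sum for $\gamma_1$ with mesh $l/\sqrt T\to0$, so it tends to $1$. ∎

**Proof of Theorem 3.** Whenever $\rho^2\sim2L$, the expression (2.3) equals
$$
\log V_\rho-\frac d2\log(2\pi e)+o(1).
$$

*Lower bound.* Let $F(\varphi)\ge1-\delta$, and rescale the label to $U=(1+1/t)Y$. Then $U=X+\beta W'$, where $\beta^2=1+1/t$ and $W'$ is a standard Gaussian vector independent of $(X,Z)$. The density of $U$ is $\gamma_T$, where now $T=(1+t)^2/t$.

The estimator $\widehat X(U,Z)=\mathbb E[X\mid U,Z]$ satisfies $\mathbb E|X-\widehat X|^2\le d\delta$. Call $x$ *good for $z$* if
$$
\Pr\big(|\widehat X(x+\beta W',z)-x|>1/L\big)\le\delta L^3.
$$
Two applications of Markov's inequality show that $X$ is good for $Z$ with probability at least $1-d/L$. Define $\rho$ by $\Phi(-\rho)=\delta L^3$, so that $\rho^2\sim2L$.

Suppose $x$ and $x'$ are good for the same $z$ and $|x-x'|>2/L$. Then $\widehat X(\cdot,z)$ gives a test between $\mathcal N(x,\beta^2\mathrm{Id})$ and $\mathcal N(x',\beta^2\mathrm{Id})$ whose two error probabilities are each at most $\Phi(-\rho)$. The least possible sum of these errors is $2\Phi(-|x-x'|/(2\beta))$. Therefore $|x-x'|\ge2\beta\rho\ge2\rho$.

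Choose a maximal set $\mathcal C_z$ of points that are good for $z$ and have mutual distances greater than $2/L$. Its points are at least $2\rho$ apart, and every good point lies within $2/L$ of one of them. Since $T/\rho^2\to\infty$, Lemma 3 gives a number $S=(1+o(1))/V_\rho$, independent of $z$ and $\varphi$, with $\sum_{x\in\mathcal C_z}\gamma_T(x)\le S$. The function
$$
g_z(y)=\frac{1-1/L}S\sum_{x\in\mathcal C_z}\gamma_T(x)\gamma_1(y-x)+\frac1L\gamma_T(y)
$$
then has integral at most one. By Jensen's inequality,
$$
D_{\mathrm{KL}}(P_{U\mid Z=z}\|P_U)\ge\mathbb E\Big[\log\frac{g_z(U)}{\gamma_T(U)}\,\Big|\,Z=z\Big].\tag{C.2}
$$

The logarithm in (C.2) is always at least $-\log L$. If $X$ is good for $z$, some $x\in\mathcal C_z$ satisfies $|U-x|\le D$, where $D=\beta|W'|+2/L$. Keeping only that term of $g_z$ bounds the logarithm below by
$$
\log\frac{1-1/L}S-\frac d2\log(2\pi)-\frac{D^2}2-\frac{2|U|D+D^2}{2T}.
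$$
These lower bounds do not involve the choice of $\mathcal C_z$, so they can be integrated over $z$ without a measurable selection.

We have $\mathbb ED^2\to d$, and the last term has expectation tending to zero. Since $|\log S|=O(\log L)$, the event that $X$ is not good costs only $O((\log L)/L)$. Hence, uniformly over the channel,
$$
I(Z;Y)=I(Z;U)\ge\log V_\rho-\frac d2\log(2\pi e)-o(1).
$$

*Upper bound.* Fix $\epsilon>0$ and a periodic packing of unit balls with density $\Delta$. Write its set of centers as a disjoint union $\mathcal P=\bigcup_{j=1}^n(x_j+\Lambda)$. Put $\rho=\sqrt{2(1+\epsilon)L}$ and define
$$
Z=(X-\rho x_J)\bmod\rho\Lambda,
$$
where $J$ is uniform on $\{1,\dots,n\}$, independent of $(X,Y)$, and not revealed.

Given $\theta$, the output determines the set $Z-\theta+\rho\mathcal P$. This set contains $W$, and its points are at least $2\rho$ apart. Its shortest point therefore equals $W$ whenever $|W|<\rho$. The error probability is at most
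$$
\Pr(|W|\ge\rho)=e^{-(1+\epsilon)L+O(\log L)}.
$$
Choose $k$ with $(1+\epsilon)(1-1/k)>1$. Lemma 1 gives $F(\varphi)\ge1-\delta$ for large $L$.

As in (A.2), for every label $I(Z;Y)$ is at most the relative entropy of $(W-\rho x_J)\bmod\rho\Lambda$ from the uniform law. The covolume of $\rho\Lambda$ divided by $n$ is $|B_\rho|/\Delta$, so this relative entropy equals
$$
\log\frac{|B_\rho|}\Delta-\frac d2\log(2\pi e)+\mathbb E\log\Big(1+\sum_{x\in\mathcal P\setminus\{x_J\}}\frac{\gamma_1(W+\rho(x-x_J))}{\gamma_1(W)}\Big).
$$
For nonnegative $y_i$ we have $\log(1+\sum_iy_i)\le\sum_i\sqrt{y_i}$. Also $\mathbb E\sqrt{\gamma_1(W+y)/\gamma_1(W)}=e^{-|y|^2/8}$. The last term is therefore at most
$$
\max_j\sum_{x\in\mathcal P\setminus\{x_j\}}e^{-\rho^2|x-x_j|^2/8},
$$
which tends to zero.

It follows that $M_d^*(\eta)$ exceeds (2.3) by at most $\frac d2\log(1+\epsilon)+\log(\Delta_d/\Delta)+o(1)$. Let $\epsilon\downarrow0$ and $\Delta\to\Delta_d$. Since $M_d\le M_d^*$, the upper and lower bounds together prove both assertions. ∎

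**Proof of Corollary 2.** Put $L_N=\log(1/\delta_N)$. If $\alpha<1$, then $t_N/L_N\to\infty$, and Theorem 3 gives $M_d=\frac d2\log L_N+O(1)$. Dividing by $\frac d2\log(1+t_N)$ gives the limit $\alpha$.

If $\alpha\ge1$, then for every $\alpha'\in(0,1)$ we eventually have $\delta_N\le e^{-N^{\alpha'}}$. Since $M_d$ is nondecreasing in $\eta$, the lower limit of $\underline E_d$ is at least $\alpha'$. Let $\alpha'\uparrow1$ and use $\underline E_d\le1$. ∎
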